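\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Expect}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ccal}{\mathscr{C}}

\begin{document}

\title{Adversarial Smoothed Analysis without Tube Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cucker, Hauser and Lotz bounded the expected logarithm of a conic
condition number whose ill-posed inputs lie in an algebraic
hypersurface, under perturbations with a radially decreasing density
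that may have a pole at the center. We give a short, self-contained
proof of their theorem, with a smaller bound. The differential and
algebraic geometry behind the original proof is replaced by an
argument about the roots of polynomials in one variable.
\end{abstract}

{\small
\noindent\textbf{AMS subject classifications.} 65Y20, 65F35, 60D05.

\noindent\textbf{Key words.} Conic condition numbers, smoothed
analysis, adversarial distributions, power sums.\par}

\section{Introduction}\label{se:introduction}

The logarithm of a condition number measures how many digits a
computation can lose. For many problems, as Demmel~\cite{De87}
observed, the condition number of an input $x\in\R^{n+1}$ is equal or
comparable to
\begin{equation}\label{eq:conic}
  \Ccal(x)=\frac{\|x\|}{\dist(x,\Sigma)},
\end{equation}
where $\Sigma$ is the cone of ill-posed inputs. Such condition numbers
are called \emph{conic}. When $\Sigma$ lies in a hypersurface of degree
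$d$, their behavior on random inputs can be estimated from $n$ and $d$
alone~\cite{De88}.

In the smoothed analysis of Spielman and Teng~\cite{ST02}, the random
input is a small perturbation of an arbitrary point $a$. B\"urgisser,
Cucker and Lotz~\cite{BCL08} analyzed conic condition numbers when the
perturbation is uniform on a spherical cap of radius $\sigma$. They
bound the volume of a tube around the hypersurface by means of a
variant of Weyl's tube formula, the kinematic formula of integral
geometry, B\'ezout's theorem, and a deformation that removes
singularities. Later tube estimates also rest on curvature
integrals~\cite{Lo15,BL21}, or else on bounds for the number of
components of a real variety~\cite{ZK23}.

Cucker, Hauser and Lotz~\cite{CHL10} passed from uniform to
\emph{adversarial} perturbations, whose density decreases with the
distance $r$ from $a$ and behaves like $r^{-\beta}$, $0\le\beta<n$, near
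$a$. Their proof starts from the tube estimate of~\cite{BCL08} and
transfers it by the boosting method of Hauser and
M\"uller~\cite{HM09}. This requires a rearrangement lemma, a smoothness
exponent and an explicit threshold below which boosting applies. The
same transfer was used for linear programming in~\cite{AB12}.

In this note we prove the theorem of~\cite{CHL10} with neither the tube
estimate nor boosting. A random line through a point near a real
hypersurface may well miss the hypersurface. We show that the defining
polynomial, restricted to the line, nevertheless has a nearby
\emph{complex} root, in the sense of a logarithmic average. Since there
are at most $d$ roots on each line, this settles the uniform case. An
adversarial distribution is a mixture of uniform ones, and the general
case follows by conditioning. In the resulting bound the factor
$n/(n-\beta)$ of~\cite{CHL10} becomes $1/(n-\beta)$.

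The mixture step is not new. Cucker and Krick~\cite[Proposition~4.2 and
Lemma~4.6]{CK19}, who acknowledge a suggestion of Lairez, use it to
derive a Gaussian smoothed analysis from the uniform one, which they
quote from~\cite[Theorem~21.1]{BC13}. Our main contribution is the
elementary treatment of the uniform case through
Lemma~\ref{le:direction}, and it too has antecedents. Testing against a
Gaussian vector is how Sankar, Spielman and Teng~\cite{SST06} estimate
the norm of an inverse matrix. Random lines are used for neighborhoods
of convex boundaries in~\cite[\S2.4]{HP26}, and complex roots on lines
for logarithmic derivatives in~\cite[Lemma~4.3]{Ha26}. Recovering a
largest root from power sums goes back to Daniel Bernoulli. Finally,
Lemma~\ref{le:direction} was suggested by the subharmonicity of the
logarithm of the spectral radius~\cite{Ve68}, although our proof does
not use that result.

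\section{Preliminaries}\label{se:preliminaries}

Let $n\ge1$, and let $\Sigma\subset\R^{n+1}$ be a nonempty set closed
under multiplication by real scalars. Throughout, $\Sigma$ is contained
in a projective hypersurface of degree at most $d$, that is,
\[
  \Sigma\subseteq Z:=\{x\in\R^{n+1}: P(x)=0\}
\]
for a nonzero real homogeneous polynomial $P$ with $1\le\deg P\le d$.
The set $Z$ is closed and has measure zero.

The function~\eqref{eq:conic} is well defined on the real projective
space $\PP^n$. We write $d_\PP(z,a)$ for the sine of the angle between
$z$ and $a$, and $B_\PP(a,\sigma)=\{z:d_\PP(z,a)<\sigma\}$ for
$0<\sigma\le1$. Let $\nu_{a,\sigma}$ be the uniform probability measure
on this ball. In polar coordinates one sees that, under
$\nu_{a,\sigma}$, the distance $r=d_\PP(z,a)$ has density
$r^{n-1}/(I_n(\sigma)\sqrt{1-r^2})$ on $(0,\sigma)$, where for real
$m>0$
\begin{equation}\label{eq:I}
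  I_m(\sigma):=\int_0^\sigma\frac{r^{m-1}}{\sqrt{1-r^2}}\,dr
  =\sigma^m\int_0^1\frac{s^{m-1}}{\sqrt{1-\sigma^2s^2}}\,ds .
\end{equation}
The last expression shows that $I_m(\sigma)/\sigma^m$ increases with
$\sigma$.

\subsection{Tails and logarithms}

We will use the following standard fact three times. Here
$\ln^+=\max\{\ln,0\}$.

\begin{proposition}\label{pr:tail}
Let $A>0$, and let $Y\ge0$ be a random variable with
$\Prob\{Y>t\}\le A/t$ for all $t\ge A$. Then $\ln^+Y$ is integrable and
$\Expect[\ln Y]\le1+\ln A$.
\end{proposition}

\begin{proof}
We have $\Expect[\ln^+(Y/A)]=\int_0^\infty\Prob\{Y>Ae^s\}\,ds
\le\int_0^\infty e^{-s}\,ds=1$.
\end{proof}

\subsection{Roots along a line}

For $x\in\R^{n+1}\setminus Z$ and $v\in\R^{n+1}$, factor
\begin{equation}\label{eq:factor}
  \frac{P(x+\tau v)}{P(x)}=\prod_{j=1}^d(1-\lambda_j\tau),
  \qquad \lambda_j\in\C,
\end{equation}
as a polynomial in $\tau$. Some $\lambda_j$ are zero if its degree is
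less than $d$. Put
\[
  \Lambda(x,v):=\max_j|\lambda_j|,\qquad
  p_k(x,v):=\sum_{j=1}^d\lambda_j^k\quad(k\ge1).
\]
Thus $1/\Lambda(x,v)$ is the least modulus of a complex root
of~\eqref{eq:factor}, and is infinite if there is no root. The
$\lambda_j$ are the roots of a monic polynomial whose coefficients are
continuous in $(x,v)$, so $\Lambda$ is continuous. Also
$\Lambda(x,sv)=|s|\Lambda(x,v)$ for $s\in\R$. Hence, for fixed $x$ and
Gaussian $v$, the variable $\ln^+\Lambda(x,v)$ is integrable.

We need two classical properties of power sums. First, the coefficient
of $\tau^k$ in~\eqref{eq:factor} is a homogeneous polynomial of degree
$k$ in $v$. By Newton's identities, so is $p_k(x,v)$. Second,
\begin{equation}\label{eq:bernoulli}
  \limsup_{k\to\infty}|p_k(x,v)|^{1/k}=\Lambda(x,v).
\end{equation}
Indeed, the poles of
$\sum_{k\ge1}p_k(x,v)\tau^k=\sum_j\lambda_j\tau/(1-\lambda_j\tau)$ are
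exactly the points $1/\lambda_j$ with $\lambda_j\ne0$, since terms with
the same pole are equal and cannot cancel. The series therefore has
radius of convergence $1/\Lambda(x,v)$.

\section{Smoothed analysis under adversarial perturbations}
\label{se:main}

Fix $a\in\PP^n$, $\sigma\in(0,1]$ and $\beta<n$. As in~\cite{CHL10}, a
probability measure $\mu$ is \emph{adversarial} if its density with
respect to $\nu_{a,\sigma}$ is $f(z)=g(d_\PP(z,a))$, where
\[
  g(r)=\frac{I_n(\sigma)}{I_{n-\beta}(\sigma)}\,r^{-\beta}h(r)
\]
is nonincreasing on $[0,\sigma]$, and $h\ge0$ is continuous with
$h(0)\ne0$. Let $H$ be the maximum of $h$ on $[0,\sigma]$. Necessarily
$\beta\ge0$, as otherwise $g(0)=0$ and $g$ would vanish identically.
For $0<\rho\le\sigma$, polar coordinates and~\eqref{eq:I} give
\begin{equation}\label{eq:ball}
  \mu(B_\PP(a,\rho))
  \le H\,\frac{I_{n-\beta}(\rho)}{I_{n-\beta}(\sigma)}
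  \le H\Bigl(\frac{\rho}{\sigma}\Bigr)^{n-\beta}.
\end{equation}
Taking $\rho=\sigma$ shows that $H\ge1$.

We can now state the result. Its second inequality
is~\cite[Theorem~3.1]{CHL10}.

\begin{theorem}\label{th:main}
Suppose that the ill-posed inputs of the conic condition number $\Ccal$
lie in a hypersurface of $\PP^n$ of degree at most $d$. For every
adversarial distribution $\mu$ with parameters $\sigma$, $\beta$, $H$,
\begin{equation}\label{eq:new}
  \Expect_\mu[\ln\Ccal]\le
  \ln\frac{2(n+1)d}{\sigma}+2+\frac{1+\ln H}{n-\beta}.
\end{equation}
In particular,
\begin{equation}\label{eq:old}
  \Expect_\mu[\ln\Ccal]\le
  2\ln n+\ln d+\ln\frac1\sigma+\ln\frac{13\pi}{2}
  +\frac{1}{1-\beta/n}\ln\frac{2eH^2n}{\ln(\pi n/2)}.
\end{equation}
\end{theorem}

The proof uses two lemmas, which are established in
\S\ref{se:lemmas}. In both, $v$ is a standard Gaussian vector in
$\R^{n+1}$. The first says that $\Lambda$ detects points near $Z$, and
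the second that $\Lambda$ is seldom large.

\begin{lemma}\label{le:direction}
For every $x\in\R^{n+1}\setminus Z$,
\[
  \ln\frac1{\dist(x,Z)}\le1+\Expect_v[\ln\Lambda(x,v)].
\]
\end{lemma}

\begin{lemma}\label{le:lines}
Let $K\subset\R^{n+1}$ be a compact convex set containing a ball of
radius $r>0$. If $x$ is uniform in $K$ and independent of $v$, then for
all $t>0$
\[
  \Prob\{\Lambda(x,v)>t\}\le\frac{(n+1)d}{rt}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Uniform distributions.} Let $0<\rho\le1$, represent $a$ by a unit
vector, and consider the compact convex set
\[
  K=\bigl\{x\in\R^{n+1}:\ \|x\|\le1,\
  \langle x,a\rangle\ge\sqrt{1-\rho^2}\,\|x\|\bigr\}.
\]
It contains the ball of radius $\rho/2$ about $a/2$. Indeed, if
$\|x-a/2\|<\rho/2$, then $\|x\|<1$, $\langle x,a\rangle>0$, and
$d_\PP(x,a)=2\dist(a/2,\R x)<\rho$.

If $x$ is uniform in $K$, its image in $\PP^n$ has law $\nu_{a,\rho}$,
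and $\Ccal(x)\le1/\dist(x,Z)$. Lemma~\ref{le:direction}, followed by
Lemma~\ref{le:lines} and Proposition~\ref{pr:tail}, gives
\begin{equation}\label{eq:uniform}
  \Expect_{\nu_{a,\rho}}[\ln\Ccal]
  \le1+\Expect_{x,v}[\ln\Lambda(x,v)]
  \le2+\ln\frac{2(n+1)d}{\rho}.
\end{equation}
Fubini's theorem applies because $\ln^+\Lambda$ is jointly integrable,
by the same proposition.

\smallskip
\emph{Adversarial distributions.} Draw $(z,y)$ from the region
$\{0<y<f(z)\}$ according to $\nu_{a,\sigma}(dz)\,dy$. Then $z$ has law
$\mu$. Given $y$, the point $z$ is uniform on $\{f>y\}$. As $g$ is
nonincreasing, this set is, up to measure zero, a ball $B_\PP(a,R)$ with
$R=R(y)\le\sigma$. Moreover $R\ge d_\PP(z,a)>0$ almost surely.
Applying~\eqref{eq:uniform} conditionally on $y$, we obtain
\[
  \Expect_\mu[\ln\Ccal]
  \le2+\Expect\Bigl[\ln\frac{2(n+1)d}{R}\Bigr]
  \le2+\ln\frac{2(n+1)d}{\sigma}
   +\Expect_\mu\Bigl[\ln\frac{\sigma}{d_\PP(z,a)}\Bigr].
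\]
By~\eqref{eq:ball}, Proposition~\ref{pr:tail} applies to
$Y=(\sigma/d_\PP(z,a))^{n-\beta}$ with $A=H$. So the last expectation is
at most $(1+\ln H)/(n-\beta)$, which proves~\eqref{eq:new}.

\smallskip
\emph{Comparison of the bounds.} Since $0<\ln(\pi n/2)\le n$, $H\ge1$
and $\beta\ge0$, the last term of~\eqref{eq:old} is at least
\[
  \frac{n}{n-\beta}\ln(2eH)\ge\ln2+\frac{1+\ln H}{n-\beta}.
\]
Hence~\eqref{eq:old} follows from~\eqref{eq:new} and
$2e^2(n+1)\le30n\le13\pi n^2$.
\end{proof}

\begin{remark}
The two lemmas serve only to replace the result that~\cite{CHL10}
imports from~\cite{BCL08}. In the form
of~\cite[Theorem~2.1]{CHL10}, that result states that
$\nu_{a,\rho}\{\Ccal\ge t\}\le13dn/(\rho t)$ for $t\ge(2d+1)n/\rho$. If
it is granted, Proposition~\ref{pr:tail} gives
$\Expect_{\nu_{a,\rho}}[\ln\Ccal]\le\ln(13edn/\rho)$. Because
$13en\le13\pi n^2$, the last two steps above then
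prove~\eqref{eq:old} on their own.
\end{remark}

\subsection{Proofs of Lemmas~\ref{le:direction} and~\ref{le:lines}}
\label{se:lemmas}

\begin{proof}[Proof of Lemma~\ref{le:direction}]
Let $u$ be the unit vector pointing from $x$ to a nearest point of $Z$.
Then $\dist(x,Z)$ is a root of $\tau\mapsto P(x+\tau u)$, so
\begin{equation}\label{eq:nearest}
  \Lambda(x,u)\ge1/\dist(x,Z)>0 .
\end{equation}
Write $v=su+w$ with $w\perp u$. The coordinate $s$ is a standard normal
variable independent of $w$. Its density is less than $1/2$, so
$\Prob\{|s-\zeta|<1/t\}\le1/t$ for all $\zeta\in\C$ and $t>0$.
Proposition~\ref{pr:tail}, with $Y=1/|s-\zeta|$ and $A=1$, yields
\begin{equation}\label{eq:onefactor}
  \Expect_s[\ln|s-\zeta|]\ge-1 .
\end{equation}

Fix $w$, and take any $k$ with $p_k(x,u)\ne0$. Since $p_k(x,\cdot)$ is
homogeneous of degree $k$, the polynomial $s\mapsto p_k(x,su+w)$ has
degree $k$ and leading coefficient $p_k(x,u)$. Denoting its complex
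roots by $\zeta_1,\dots,\zeta_k$, we have
\[
  |p_k(x,u)|\prod_{i=1}^k|s-\zeta_i|
  =|p_k(x,su+w)|\le d\,\Lambda(x,su+w)^k .
\]
Take logarithms, average over $s$ using~\eqref{eq:onefactor}, and divide
by $k$:
\[
  \frac1k\ln|p_k(x,u)|-1
  \le\frac{\ln d}{k}+\Expect_s[\ln\Lambda(x,su+w)].
\]
By~\eqref{eq:bernoulli}, the upper limit as $k\to\infty$ gives
\[
  \ln\Lambda(x,u)\le1+\Expect_s[\ln\Lambda(x,su+w)].
\]
Now average over $w$ and apply~\eqref{eq:nearest}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:lines}]
Fix $v\ne0$ and let $E_v=\{x\in K\setminus Z:\Lambda(x,v)>t\}$. Consider
a line $x_0+\R v$ that meets $E_v$. The polynomial
$\tau\mapsto P(x_0+\tau v)$ is nonzero, so it has at most $d$ complex
roots. If $x_0+sv\in E_v$, then $s$ is within $1/t$ of one of them.
Hence the line meets $E_v$ in a set of length at most $2d\|v\|/t$.

Let $K_v$ be the orthogonal projection of $K$ onto $v^\perp$. Let $\eta$
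be the outer unit normal of $\partial K$, defined almost everywhere for
the surface measure $dS$. Integrating over the lines parallel to $v$,
we get
\[
  \Vol_{n+1}(E_v)\le\frac{2d\|v\|}{t}\Vol_n(K_v)
  =\frac dt\int_{\partial K}|\langle v,\eta\rangle|\,dS .
\]
The equality is Cauchy's projection formula: the projection
$\partial K\to K_v$ covers almost every point twice and has Jacobian
$|\langle v,\eta\rangle|/\|v\|$. Since
$\Expect_v|\langle v,\eta\rangle|\le1$, averaging over $v$ gives
\[
  \Prob\{\Lambda(x,v)>t\}
  \le\frac dt\cdot\frac{\Vol_n(\partial K)}{\Vol_{n+1}(K)} .
\]
Finally, let $c$ be the center of a ball of radius $r$ in $K$. Every
supporting hyperplane of $K$ is at distance at least $r$ from $c$. The
divergence theorem therefore gives
\[
  (n+1)\Vol_{n+1}(K)
  =\int_{\partial K}\langle y-c,\eta(y)\rangle\,dS(y)
  \ge r\Vol_n(\partial K),
\]
and the lemma follows.
\end{proof}

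\end{document}
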